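\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf A Short Proof of the Finite Sample Bounds for a Class of\\ Subspace Identification Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
He, Ziemann, Rojas and Hjalmarsson gave finite sample error bounds for PARSIM, a subspace identification method that fits a bank of ARX models to one trajectory of a possibly marginally stable system. Their analysis combines a persistence of excitation theorem, a self-normalized martingale inequality and a separate bias estimate. We give a short, self-contained proof that replaces this combination with one application of Jensen's inequality: the least-squares error is the mean of a Gaussian density, and that density can be bounded pointwise. No lower bound on the empirical covariance is needed, and all constants are explicit. The constant in the error bound is absolute when the past horizon is a large enough multiple of $\log N$. For shorter past horizons it is linear in the future horizon, and an example shows that this is necessary up to a logarithm.
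\end{abstract}

\section{Introduction} \label{sec1}

Subspace identification methods (SIMs) estimate a Hankel-type matrix by regression and factor it to obtain a state-space model, an idea that goes back to Ho and Kalman \cite{Ho}. The parsimonious variant PARSIM \cite{Qin} uses one causal ARX regression for each block row of this matrix. Finite sample guarantees were developed for fully observed systems \cite{Simchowitz}, for the Ho-Kalman algorithm \cite{Oymak} and for SIMs without inputs \cite{Tsiamis}. He et al.\ \cite{He} then treated PARSIM with inputs, and obtained errors of order $1/\sqrt N$ up to logarithmic factors.

The proof in \cite{He} splits the least-squares error into an excitation factor, a noise factor and a bias. The first is controlled by the persistence of excitation (PE) theorem of \cite{Tutorial}, which rests on a decoupling inequality, the Hanson-Wright inequality and a covering of the regressor space. A simpler Gaussian argument is available \cite{Note}, but it still needs the covering and an upper tail bound to match it. The second factor requires the self-normalized martingale inequality \cite{Pena,Abbasi}, and the bias requires PE once more. The extended version \cite{HeLong} keeps this division. Recent work on one-step regressions refines the self-normalized inequality \cite{Simpson}, approaches the asymptotically optimal rate \cite{Zhou}, or allows heavy-tailed noise in stable systems \cite{Yang}.

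Closest in spirit to our argument is the note \cite{Short}, which avoids PE by information-theoretic means. It bounds the expected error of maximum likelihood in a fully observed first-order model, over a finite parameter class or, under stability, a compact one. PARSIM calls for a high probability bound on unconstrained least squares, with biased and serially correlated residuals and without strict stability. We draw on three established ideas: integrating an exponential martingale over the parameter \cite{Pena,Abbasi}, measuring an estimator through exponential moments of its loss \cite{Zhang,Golubev}, and replacing a covering by Gaussian smoothing \cite{Oliveira}. To our knowledge, their combination below is new.

This paper makes two contributions:
\begin{enumerate}
\item We prove the bounds of \cite{He} from Gaussian integrals and the inequalities of H\"older, Jensen and Markov. Neither a PE theorem nor a self-normalized inequality is used or reproved along the way. The only result quoted in the proofs is the textbook $1/2$-net of the output sphere.
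\item We determine how the constant depends on the future horizon. The residuals of a multi-step ARX model overlap in time, which the martingale step in \cite{He} does not take into account. Our proof covers this case.
\end{enumerate}

Section \ref{sec2} describes the algorithm and the statement to be proved. Section \ref{sec3} contains the main argument. Section \ref{sec4} passes to the bank of models and to the system matrices. Section \ref{sec5} shows by example that two qualifications in our statement are necessary.

\textit{Notations:} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $X^\dagger$ for the pseudo-inverse and $\sigma_n(X)$ for the $n$-th largest singular value. The order $\succcurlyeq$ is the positive semidefinite one, and $(a,b,\dots)$ stacks column vectors.

\section{Preliminaries} \label{sec2}

\subsection{Model and Assumptions}

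The data are generated from $x_1=0$ by
\begin{equation} \label{model}
x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+e_k,
\end{equation}
where $x_k$, $u_k$ and $y_k$ have dimensions $n_x,n_u,n_y\ge1$. Put $A_c=A-KC$. The following assumption is that of \cite{He} and holds throughout.

\begin{assumption} \label{asp1}
The spectral radii satisfy $\rho(A)\le1$ and $\rho(A_c)<1$. The pair $(A,[B\ K])$ is controllable, $(A,C)$ is observable, and $n_x$ is known. The vectors $e_k\sim\mathcal N(0,\sigma_e^2I)$ and $u_k\sim\mathcal N(0,\sigma_u^2I)$ are all independent, with $\sigma_e,\sigma_u>0$.
\end{assumption}

\subsection{A Recap of PARSIM}

Fix past and future horizons $p,f\ge1$. Let $\Gamma_f$ have block rows $C,CA,\dots,CA^{f-1}$, and let
\[
L_p=[A_c^{p-1}K\ \cdots\ K\ \ A_c^{p-1}B\ \cdots\ B].
\]
The matrix to be estimated is $M=\Gamma_fL_p$. For $1\le i\le f$, put $\tau_i=p+i$ and $d_i=pn_y+\tau_in_u\ge3$, and define
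\[
z_k=(y_k,\dots,y_{k+p-1},u_k,\dots,u_{k+\tau_i-1})\in\mathbb R^{d_i}.
\]
Iterating \eqref{model} gives the $i$-th ARX model
\begin{equation} \label{arx}
y_{k+\tau_i-1}=\theta_iz_k+w_k+r_k,
\end{equation}
with parameter, noise and truncation remainder
\begin{gather*}
\theta_i=[CA^{i-1}L_p\ \ CA^{i-2}B\ \cdots\ CB\ \ 0],\\
w_k=\sum_{j=0}^{i-1}H_je_{k+\tau_i-1-j},\qquad r_k=CA^{i-1}A_c^px_k .
\end{gather*}
Here $H_0=I$ and $H_j=CA^{j-1}K$ for $j\ge1$. We write $H_{fi}=[H_{i-1}\ \cdots\ H_0]$.

PARSIM computes the least-squares estimate $\hat\theta_i$ from \eqref{arx} for $k=1,\dots,N$. Let $Z$, $W$ and $R$ have columns $z_k$, $w_k$ and $r_k$, and let $V=ZZ^\top$. When $V$ is invertible,
\begin{equation} \label{err}
\tilde\theta_i\triangleq\hat\theta_i-\theta_i=(W+R)Z^\top V^{-1}.
\end{equation}
The first $p(n_y+n_u)$ columns of $\hat\theta_1,\dots,\hat\theta_f$ are stacked to form $\hat M$. If $\hat U_1\hat\Lambda_1\hat V_1^\top$ is the singular value decomposition (SVD) of $\hat M$ truncated to rank $n_x$, then
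\[
\hat\Gamma_f=\hat U_1\hat\Lambda_1^{1/2},\qquad \hat L_p=\hat\Lambda_1^{1/2}\hat V_1^\top .
\]
The estimates $\hat C$, $\hat K$ and $\hat B$ are read from the positions that $C$, $K$ and $B$ occupy in $\Gamma_f$ and $L_p$. Finally, $\hat A=(\underline I\hat\Gamma_f)^\dagger\bar I\hat\Gamma_f$, where $\underline I$ deletes the last block row and $\bar I$ the first.

\subsection{Problem and Roadmap Ahead}

Let $\Sigma_{i,k}=\E z_kz_k^\top$ and $\Sigma_{x,k}=\E x_kx_k^\top$, and define
\begin{gather}
{\rm SNR}_i=\frac{\lambda_{\min}(\Sigma_{i,\tau_i})}{\sigma_e^2},\quad
D_i=\log\det(\Sigma_{i,N}\Sigma_{i,\tau_i}^{-1}),\nonumber\\
\epsilon_i^2=\frac{\norm{H_{fi}}^2}{{\rm SNR}_i\,N}\Big(d_i\log\frac{d_i}{\delta}+D_i\Big). \label{eps}
\end{gather}
Throughout, $0<\delta<1$ and $N\ge3\tau_i$. With $\chi_i=\norm{\Sigma_{i,N}}/\lambda_{\min}(\Sigma_{i,\tau_i})$, the burn-in condition is
\begin{equation} \label{burn}
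N\ge240\,\tau_i\Big(\log\frac3\delta+d_i\log\frac{N\chi_i^2}{3\tau_i}\Big).
\end{equation}
This is the inequality defining $N_{pe}(\delta/3,\beta,i)$ in \cite{He}, imposed at the sample size in use. We have set its unspecified constant to $240$ and dropped a factor $\max\{\sigma_e^2,1\}$.

Theorems 3.1 and 4.1 of \cite{He} take $p=\beta\log N$ with $\beta$ large enough. They assert that each of the bounds
\begin{subequations} \label{goal}
\begin{align}
\norm{\tilde\theta_i}^2&\le c\,\epsilon_i^2, \label{goala}\\
\norm{\hat M-M}&\le\sqrt f\max_i\norm{\tilde\theta_i}\le\sqrt{cf}\max_i\epsilon_i \label{goalb}
\end{align}
\end{subequations}
holds with probability at least $1-2\delta$, where $c$ does not depend on the system, $\delta$ or $\beta$.\footnote{In \cite[Thm.~4.1]{He} the square on $\norm{H_{fi}}$ is missing. We restore it from \cite[Thm.~3.1]{He}, of which that theorem is a consequence.} The first assumes \eqref{burn}. The second assumes \eqref{burn} for all $i$, with $\delta/f$ in place of $\delta$.

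We prove \eqref{goal} with $c=2^{14}$ for all $\beta$ above a threshold that depends on the system and $f$. We also prove it with $c=2^{15}f$ for every $p$ that makes the remainder small in the sense of Assumption \ref{asp2} below. In \cite{He}, ``large enough'' is quantified by
\begin{equation} \label{old}
\norm{CA_c^p}\,\norm{\Sigma_{x,N}}\le N^{-3}.
\end{equation}
This condition depends on the units of the signals, and by itself it does not imply \eqref{goal}; see Section \ref{sec5}. Remark \ref{rmk1} gives the normalization that makes it sufficient.

The proof has two steps. In Step 1, we bound an exponential moment at a single point $v$ of the regressor space and integrate over $v$ against a convex weight. Jensen's inequality then bounds that weight at the estimation error. Step 2 consists of a union bound over $i$ and a deterministic perturbation argument.

\section{Finite Sample Analysis of each ARX Model} \label{sec3}

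Fix $i$ and drop it from $\tau_i$, $d_i$, $D_i$, $\chi_i$ and $\Sigma_{i,k}$. Set
\begin{gather*}
\kappa=i\sigma_e^2\norm{H_{fi}}^2,\qquad \nu=\log\frac3\delta,\qquad m=\frac N{32\tau},\\
\psi(v)=1+2\tau\,v^\top\Sigma_\tau v,\qquad v\in\mathbb R^d .
\end{gather*}

Let $\mathcal F_t$ be generated by the inputs and innovations up to time $t$. For $1\le j\le k$, split the trajectory after time $k-j$ into its free and forced responses. By time invariance,
\begin{equation} \label{restart}
z_k=z'+z'',
\end{equation}
where $z'$ is $\mathcal F_{k-j}$-measurable, while $z''$ is independent of $\mathcal F_{k-j}$ and distributed as $z_j$. The state splits in the same way, so $\Sigma_k$ and $\Sigma_{x,k}$ are nondecreasing in $k$. Also $\Sigma_1\succ0$, because $z_1$ is an invertible linear image of $(e_1,\dots,e_p,u_1,\dots,u_\tau)$. In particular, $D\ge0$ and $\chi\ge1$.

\subsection{Persistence of Excitation}

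We need excitation only along one fixed direction. The next proof uses conditioning as in \cite{Note}, and H\"older's inequality over residue classes as in \cite{Janson}.

\begin{lemma} \label{lem1}
For every $v\in\mathbb R^d$,
\[
\E\exp\big(-\tfrac12\norm{Z^\top v}^2\big)\le\psi(v)^{-4m}.
\]
\end{lemma}

\begin{proof}
Let $s_k=v^\top z_k$. For $\xi\sim\mathcal N(\mu,\sigma^2)$,
\[
\E e^{-\tau\xi^2}=\frac{e^{-\tau\mu^2/(1+2\tau\sigma^2)}}{\sqrt{1+2\tau\sigma^2}}\le\frac1{\sqrt{1+2\tau\sigma^2}} .
\]
Hence \eqref{restart} with $j=\tau$ gives $\E[e^{-\tau s_k^2}\mid\mathcal F_{k-\tau}]\le\psi(v)^{-1/2}$ for $k\ge\tau$. Every $s_l$ with $l\le k-2\tau$ is $\mathcal F_{k-\tau}$-measurable. Split $\{\tau,\dots,N\}$ into its $2\tau$ residue classes $\mathcal I$ modulo $2\tau$. Successive conditioning, starting from the largest index, yields
\[
\E\exp\Big(-\tau\sum_{k\in\mathcal I}s_k^2\Big)\le\psi(v)^{-|\mathcal I|/2}.
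\]
By H\"older's inequality with $2\tau$ equal exponents,
\[
\E\exp\Big(-\frac12\sum_{k=\tau}^Ns_k^2\Big)\le\psi(v)^{-(N-\tau+1)/(4\tau)} .
\]
Since $N-\tau+1\ge N/2$, the claim follows.
\end{proof}

\subsection{Stochastic Error}

For $a\in\mathbb R^{n_y}$, consider the random integral
\[
J_a=\pi^{-d/2}\int_{\mathbb R^d}\psi(v)^m\,e^{2a^\top WZ^\top v-\frac12\norm{Z^\top v}^2}\,{\rm d}v .
\]

\begin{lemma} \label{lem2}
If $\norm a^2=1/(16\kappa)$ and $m\ge d+2$, then
\[
\E J_a\le\det(N\Sigma_\tau/32)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Fix $v$ and put $s=Z^\top v$, with $s_k=0$ for $k\notin\{1,\dots,N\}$. Collect the terms that contain each innovation:
\[
a^\top Ws=\sum_tq_t^\top e_t,\qquad q_t=\sum_{j=0}^{i-1}s_{t-\tau+1+j}H_j^\top a .
\]
Only $s_k$ with $k\le t-p$ occur in $q_t$, so $q_t$ is a function of the inputs and $e_1,\dots,e_{t-1}$. Conditioning on the inputs and integrating out the innovations, last one first, gives
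\[
\E\exp\sum_t\big(4q_t^\top e_t-8\sigma_e^2\norm{q_t}^2\big)=1 .
\]
By the Cauchy-Schwarz inequality, $\norm{q_t}^2\le\norm{H_{fi}^\top a}^2\sum_js_{t-\tau+1+j}^2$. Each $s_k$ occurs for $i$ values of $t$, so $8\sigma_e^2\sum_t\norm{q_t}^2\le8\kappa\norm a^2\norm s^2=\frac12\norm s^2$. Thus $\E e^{4a^\top Ws-\frac12\norm s^2}\le1$. The Cauchy-Schwarz inequality and Lemma \ref{lem1} now give
\[
\E e^{2a^\top Ws-\frac12\norm s^2}\le\big(\E e^{-\frac12\norm s^2}\big)^{1/2}\le\psi(v)^{-2m}.
\]
By Tonelli's theorem and the normalization of the multivariate Student density,
\[
\E J_a\le\pi^{-d/2}\!\int\psi^{-m}\,{\rm d}v=\frac{\Gamma(m-d/2)}{\Gamma(m)\sqrt{\det(2\tau\Sigma_\tau)}},
\]
where $\Gamma(\cdot)$ is Euler's function. Its log-convexity implies
\[
\frac{\Gamma(m)}{\Gamma(m-d/2)}\ge(m-d/2-1)^{d/2}\ge(m/2)^{d/2},
\]
and $m\tau=N/32$ completes the proof.
\end{proof}

\subsection{Truncation Bias Term}

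The remainder enters only through its total energy.

\begin{assumption} \label{asp2}
The past horizon is such that $N\,\E\norm{r_N}^2\le\kappa$.
\end{assumption}

\begin{remark} \label{rmk1}
Since $\norm{A_c^p}$ decays geometrically and $\norm{\Sigma_{x,N}}$ grows at most polynomially, this holds for $p\ge\beta\log N$ with $\beta$ large enough. It also follows from \eqref{old} whenever $N^2\sigma_e^2\ge n_y\omega^2\norm{CA_c^p}$, where $\omega=\sup_{j\ge0}\norm{A_c^j}$. For a fixed system, this last inequality holds for all large $N$. To see the implication, telescope $A^{i-1}-A_c^{i-1}$ to get $CA^{i-1}=\sum_{j=0}^{i-1}H_jCA_c^{i-1-j}$, which gives
\[
\E\norm{r_N}^2\le n_y\,i\norm{H_{fi}}^2\omega^2\norm{CA_c^p}^2\norm{\Sigma_{x,N}} .
\]
\end{remark}

\begin{lemma} \label{lem3}
Under Assumption \ref{asp2}, with probability at least $1-\delta$,
\begin{equation} \label{ev1}
\norm R^2\le8\nu\kappa,\qquad\det V\le\det(8\nu N\Sigma_N).
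\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\norm R_F^2/\kappa+\tr(\Sigma_N^{-1}V)/(Nd)$. The covariances are nondecreasing, so $\E Q\le2$. As the squared norm of a centered Gaussian vector, $Q/\E Q$ is a convex combination of squares of standard normal variables $g_j$. By convexity, $\E e^{Q/8}\le\E e^{g_1^2/4}=\sqrt2$. Markov's inequality gives $Q\le8\nu$ with probability at least $1-\delta$. This implies both claims, the second by the arithmetic-geometric mean inequality for the eigenvalues of $\Sigma_N^{-1}V$.
\end{proof}

We can now bound the whole error at once.

\begin{theorem} \label{thm1}
Let Assumption \ref{asp2} hold and put
\[
\ell=D+d\log(6400\nu)+4\nu .
\]
If $N\ge32\tau\ell$, then with probability at least $1-2\delta$ the matrix $V$ is invertible and
\begin{equation} \label{main}
\norm{\tilde\theta_i\Sigma_\tau^{1/2}}^2\le2^{10}\,\kappa\ell/N .
\end{equation}
In particular, \eqref{burn} implies \eqref{goala} with $c=2^{14}i$.
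\end{theorem}

\begin{proof}
The hypothesis gives $m\ge\ell\ge d+2$. Rescaling a $1/2$-net of the unit sphere \cite[Cor.~4.2.13, Lem.~4.4.1]{Vershynin}, we get a set $\mathcal A$ of at most $5^{n_y}\le5^d$ vectors with $\norm a^2=1/(16\kappa)$, such that every matrix $X$ with $n_y$ rows satisfies
\begin{equation} \label{net}
\norm X^2\le64\kappa\max_{a\in\mathcal A}\norm{X^\top a}^2 .
\end{equation}
By Lemmas \ref{lem2} and \ref{lem3} and Markov's inequality, with probability at least $1-2\delta$ we have both \eqref{ev1} and
\begin{equation} \label{ev2}
\sum_{a\in\mathcal A}J_a\le5^de^\nu\det(N\Sigma_\tau/32)^{-1/2}.
\end{equation}
We work on this event. If $V$ were singular, the exponential in $J_a$ would be constant along its kernel, and $J_a$ would be infinite. Hence $V$ is invertible.

Fix $a\in\mathcal A$ and let $\hat v=\tilde\theta_i^\top a$. By \eqref{err}, $V\hat v=Z(W+R)^\top a$. For every $v$, with $s=Z^\top v$,
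\begin{align*}
-(v-\hat v)^\top V(v-\hat v)&\le2a^\top(W+R)s-\norm s^2\\
&\le2a^\top Ws-\tfrac12\norm s^2+2\norm{R^\top a}^2 .
\end{align*}
The function $\psi^m$ is convex, and $\hat v$ is the mean of $\mathcal N(\hat v,(2V)^{-1})$. Jensen's inequality therefore gives
\begin{align}
\psi(\hat v)^m&\le\frac{\sqrt{\det V}}{\pi^{d/2}}\int\psi(v)^me^{-(v-\hat v)^\top V(v-\hat v)}\,{\rm d}v\nonumber\\
&\le\sqrt{\det V}\;e^{2\norm{R^\top a}^2}J_a . \label{jensen}
\end{align}
By \eqref{ev1}, $2\norm{R^\top a}^2\le\nu$. By \eqref{ev1} and \eqref{ev2}, the right side of \eqref{jensen} is then at most
\[
(8\nu\cdot32\cdot25)^{d/2}e^{D/2+2\nu}=e^{\ell/2}.
\]
Since $\ell\le m$, we obtain $\psi(\hat v)\le e^{\ell/(2m)}\le1+\ell/m$, that is, $\hat v^\top\Sigma_\tau\hat v\le16\ell/N$. Now \eqref{net} gives \eqref{main}.

It remains to compare with \eqref{burn} and \eqref{eps}. Let $\zeta=N\chi^2/(3\tau)\ge1$. Condition \eqref{burn} forces $N\ge240\tau\nu$, so $\zeta^2\ge6400\nu\chi$. As $D\le d\log\chi$, we get $\ell\le2d\log\zeta+4\nu$, and \eqref{burn} implies $N\ge32\tau\ell$. Finally, $\nu\ge1$ and $d\ge3$ give
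\begin{equation} \label{ell}
\ell\le D+11d\nu\le D+11d\log(d/\delta).
\end{equation}
Dividing \eqref{main} by $\lambda_{\min}(\Sigma_\tau)$ yields \eqref{goala}.
\end{proof}

\begin{remark}
Inequality \eqref{jensen} requires only an \emph{upper} bound on $V$. This is why no PE theorem is needed, either for the noise or for the bias.
\end{remark}

\section{Robustness of Balanced Realization} \label{sec4}

\subsection{Overall Bound}

\begin{theorem} \label{thm2}
Suppose that \eqref{burn} holds for $i=1,\dots,f$ with $\delta/f$ in place of $\delta$. Then \eqref{goalb} holds with probability at least $1-2\delta$ in each of the following cases:
\begin{enumerate}
\item Assumption \ref{asp2} holds for every $i$, and $c=2^{15}f$.
\item $p\ge\beta_0\log N$, where $\beta_0$ depends only on $f$ and the system (including $\sigma_e$ and $\sigma_u$), and $c=2^{14}$.
\end{enumerate}
For $p\ge\beta_0\log N$, the last assertion of Theorem \ref{thm1} also holds with $c=2^{14}$.
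\end{theorem}

\begin{proof}
The $i$-th block row of $\hat M-M$ is a submatrix of $\tilde\theta_i$, so $\norm{\hat M-M}^2\le f\max_i\norm{\tilde\theta_i}^2$. By Remark \ref{rmk1}, Assumption \ref{asp2} holds in both cases if $\beta_0$ is large enough. Apply Theorem \ref{thm1} with $\delta/f$, so that now $\nu=\log(3f/\delta)$, and let $\ell_i$ be the resulting value of $\ell$. With probability at least $1-2\delta$, for all $i$,
\[
\norm{\tilde\theta_i}^2\le\frac{2^{10}\norm{H_{fi}}^2}{{\rm SNR}_i\,N}\;i\ell_i .
\]
We compare $i\ell_i$ with $d_ih_i+D_i$, where $h_i=\log(d_i/\delta)\ge1$.

In the first case, $d_i\ge i$ gives $i\nu\le ih_i+i\log(3f/i)\le\frac52fh_i$. The first inequality in \eqref{ell} then yields $i\ell_i\le32f(d_ih_i+D_i)$.

In the second case, take $\beta_0\ge n_x$, so that $\tau_i>n_x$. Controllability gives $\Sigma_{x,\tau_i}\succcurlyeq\Sigma_{x,n_x+1}\succ0$. Put $\eta=\norm{\Sigma_{x,N}}/\lambda_{\min}(\Sigma_{x,n_x+1})\ge1$. By \eqref{restart} with $j=1$, we have $\Sigma_{i,k}=\Sigma_{i,1}+O\Sigma_{x,k}O^\top$ for a matrix $O$ independent of $k$. Hence $\Sigma_{i,N}\preccurlyeq\eta\Sigma_{i,\tau_i}$, and $\Sigma_{i,N}-\Sigma_{i,\tau_i}$ has rank at most $n_x$. It follows that $D_i\le n_x\log\eta=\mathcal O(\log N)$, uniformly in $p$. Since $d_i\ge p$, a large enough $\beta_0$ ensures
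\[
d_i\ge\max\{fD_i,(3f)^f\}.
\]
Then $\nu\le h_i$, $4f\le2d_i$, and
\[
f\log(6400\nu)\le8f\log(3f)+f\log(\nu/f)\le9h_i .
\]
Thus $i\ell_i\le f\ell_i\le12d_ih_i$, which gives $c=2^{14}$. Since $\ell$ increases with $\nu$, the same estimate applies in Theorem \ref{thm1}.
\end{proof}

\subsection{Bounds on System Matrices}

As in \cite{He}, suppose that $\sigma\triangleq\sigma_{n_x}(M)>0$. Let $\bar\Gamma_f$, $\bar L_p$, $\bar A$, $\bar B$, $\bar C$ and $\bar K$ be the output of the realization step applied to $M$. The next result is deterministic. Together with Theorem \ref{thm2} it gives \cite[Thm.~4.2]{He}, with $32$ in place of $40$ and without the hypothesis $\norm{\hat M-M}\le\sigma/4$.\footnote{The errors of $\hat K$ and $\hat B$ are bounded through $\hat L_p$, from which they are read. The statement in \cite{He} prints $\hat\Gamma_f$ at this point. The resulting bound in terms of $\norm{\hat M-M}$ is the same.} The argument adapts those of \cite{Tu,Ge,Oymak,Tsiamis} and is included for completeness.

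\begin{theorem} \label{thm3}
There is an orthogonal $T$ such that $\Delta_\Gamma=\hat\Gamma_f-\bar\Gamma_fT$ and $\Delta_L=\hat L_p-T^\top\bar L_p$ satisfy
\begin{subequations}
\begin{gather}
\norm{\Delta_\Gamma}_F^2+\norm{\Delta_L}_F^2\le\frac{32n_x}{\sigma}\norm{\hat M-M}^2, \label{ra}\\
\norm{\hat C-\bar CT}\le\norm{\Delta_\Gamma}, \label{rb}\\
\max\{\norm{\hat K-T^\top\bar K},\norm{\hat B-T^\top\bar B}\}\le\norm{\Delta_L}, \label{rc}\\
\norm{\hat A-T^\top\bar AT}\le\frac{\sqrt{\norm M}+\sigma_o}{\sigma_o^2}\norm{\Delta_\Gamma}. \label{rd}
\end{gather}
\end{subequations}
The last bound applies when $\sigma_o=\min\{\sigma_{n_x}(\underline I\hat\Gamma_f),\sigma_{n_x}(\underline I\bar\Gamma_f)\}$ is positive.
\end{theorem}

\begin{proof}
Let
\[
\hat P=\begin{bmatrix}\hat\Gamma_f\\ \hat L_p^\top\end{bmatrix},\quad
P=\begin{bmatrix}\bar\Gamma_f\\ \bar L_p^\top\end{bmatrix}T,\quad
\Omega=\begin{bmatrix}I&0\\0&-I\end{bmatrix},
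\]
where the polar decomposition is used to choose $T$ so that $P^\top\hat P$ is symmetric positive semidefinite. Put $\Delta=\hat P-P$, $S=\hat P+P$ and
\[
X=\hat P\hat P^\top-PP^\top=\tfrac12(\Delta S^\top+S\Delta^\top).
\]
Then $S^\top\Delta$ is symmetric and $S^\top S\succcurlyeq P^\top P\succcurlyeq2\sigma I$, so
\[
\norm X_F^2=\tfrac12\norm{\Delta S^\top}_F^2+\tfrac12\norm{S^\top\Delta}_F^2\ge\sigma\norm\Delta_F^2 .
\]
Both factorizations are balanced, that is, $P^\top\Omega P=\hat P^\top\Omega\hat P=0$. The off-diagonal block $X_{12}=\hat\Gamma_f\hat L_p-M$ therefore satisfies
\[
\norm X_F^2-4\norm{X_{12}}_F^2=\tr(\Omega X\Omega X)=-2\norm{P^\top\Omega\hat P}_F^2\le0 .
\]
This block has rank at most $2n_x$. Its spectral norm is at most $2\norm{\hat M-M}$, because $\hat\Gamma_f\hat L_p$ is a best approximation of $\hat M$ of rank at most $n_x$. This proves \eqref{ra}. Taking submatrices gives \eqref{rb} and \eqref{rc}.

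Since $\bar\Gamma_f$ equals $\Gamma_f$ times an invertible matrix, it has the shift property $\underline I\bar\Gamma_f\bar A=\bar I\bar\Gamma_f$. Hence
\[
\hat A-T^\top\bar AT=(\underline I\hat\Gamma_f)^\dagger\big(\bar I\Delta_\Gamma-\underline I\Delta_\Gamma T^\top\bar AT\big),
\]
and $\norm{\bar A}\le\sqrt{\norm M}/\sigma_o$ gives \eqref{rd}.
\end{proof}

\section{Discussion and Future Work} \label{sec5}

The finite sample bounds for PARSIM follow from a pointwise exponential moment and the single inequality \eqref{jensen}. We close by explaining the two qualifications made in Section \ref{sec2} and noting what is left open.

\textit{1) Condition \eqref{old} needs a normalization.} Take the scalar system $A=B=0$, $C=1$, $K=1/2$, with $p=f=1$ and $\sigma_u=\sigma_e\le1$. The law of $\hat\theta_1$, the burn-in condition and $\epsilon_1$ do not depend on $\sigma_e$, and the choice $\sigma_e=N^{-2}$ satisfies \eqref{old}. As $N\to\infty$, the first entry of $\hat\theta_1$ tends in probability to the lag-one autocorrelation $2/5$. The first entry of $\theta_1$ is $1/2$, while $\epsilon_1\to0$. So \eqref{old} alone does not imply \eqref{goal} for any $c$.

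\textit{2) For short past horizons, $c$ must grow with $f$.} Let $n_x=n_y=f=n\ge2$ and $n_u=p=1$, and take
\[
A=K=\alpha I,\quad C=I,\quad B=0,\quad\alpha=\sqrt{1-1/n},
\]
with $\sigma_e^2=1$ and $\sigma_u^2=n$. Here $A_c=0$, so both \eqref{old} and Assumption \ref{asp2} hold, and $y_{k+1}=\alpha y_k+e_{k+1}$. With $\gamma_k=\sum_{j=0}^{k-1}\alpha^{2j}\in[1,n]$, we have $\Sigma_{i,k}={\rm diag}(\gamma_kI,nI)$. Thus $\norm{H_{fi}}^2=\gamma_i\le{\rm SNR}_i$, $d_i\le2n+1$ and $D_i\le n\log n$. For $\delta=1/30$, the burn-in conditions hold for all large $N$, and
\begin{equation} \label{claimed}
Nf\max_i\epsilon_i^2=\mathcal O(n^2\log n).
\end{equation}

Now fix $n$ and let $N\to\infty$. Then $V/N\to nI$ in probability for each $i$. The entries of $WZ^\top$ are martingale sums, as in Lemma \ref{lem2}, built from a stable Gaussian autoregression. By the martingale central limit theorem, the first column of $\sqrt N(\hat M-M)$ converges in law to a centered Gaussian vector $\xi$. Each of the $n$ entries in its $i$-th block has variance
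\[
\frac1n\sum_{j,l=0}^{i-1}\alpha^{j+l+|j-l|}\ge\frac{i^2}n\Big(1-\frac1n\Big)^{n-1}\ge\frac{i^2}{3n}.
\]
Hence $\E\norm\xi^2\ge n^3/9$. Since $\E\norm\xi^4\le3(\E\norm\xi^2)^2$, the Paley-Zygmund inequality gives
\[
\liminf_{N\to\infty}\mathbb P\Big(N\norm{\hat M-M}^2>\frac{n^3}{18}\Big)\ge\frac1{12}>2\delta .
\]
By \eqref{claimed}, any $c$ for which \eqref{goalb} holds is at least of order $f/\log f$. The first case of Theorem \ref{thm2} is therefore sharp in $f$ up to a logarithm.

\textit{3) Open questions.} The threshold $\beta_0$ in Theorem \ref{thm2} grows very quickly with $f$, and we do not know the shortest past horizon that permits an absolute constant. It would also be useful to extend the argument to non-Gaussian noise. Inequality \eqref{jensen} is deterministic, so only Lemmas \ref{lem1}--\ref{lem3} would need replacements.

\end{document}
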